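\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\Sine}{\mathrm{Sine}_1}

\title{Bulk Level Statistics of the GOE\\ Coupled to an Arbitrary Regular System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A GOE matrix of dimension $N\to\infty$ is coupled to a deterministic real Hamiltonian. The dimension of the latter, its spectrum and the coupling are arbitrary. We fix an energy that is not one of its eigenvalues and at which the solution $\G$ of the generalized Pastur equation satisfies a bulk condition. We prove that the nearby levels have Wigner--Dyson statistics if and only if $\|\G\|=o(\Tr\im\G)$. Consequently, in this model Wigner--Dyson statistics of the levels forces the corresponding eigenvectors to be equidistributed, and to obey the Porter--Thomas law in channels without an interference zero. We also find all limiting level processes that have no level pinned at the chosen energy. They are described by a chaotic density and a compact dissipative operator, and the level statistics determines the chaotic density.
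\end{abstract}

\section{Introduction}

The Gaussian Orthogonal Ensemble (GOE) treats all states of a system alike. Many systems, however, contain states with a known, simple dynamics next to the chaotic ones. Two examples are standard. (i) In nuclei, collective modes and single--particle resonances act as doorways to the compound states. One would like to know when they leave a mark on the level statistics, and whether they can spoil the Porter--Thomas distribution of widths while leaving the level statistics intact. Deviations from that distribution have been reported for neutron resonances~\cite{Koe}. (ii) In a system with mixed phase space, tunneling couples the regular islands to the chaotic sea~\cite{BTU}. Weak coupling should give a superposition of independent spectra~\cite{BR}, and strong coupling should flood the islands~\cite{BKM}. A transition of this kind has been measured in coupled microwave billiards~\cite{ZCD}.

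De Pace, Molinari and Weidenm\"uller~\cite{DMW} studied the common model behind such situations: $N$ GOE states interacting with $M$ regular states. They derived a generalized Pastur equation for the average Green's function and analyzed it for small $M$. Here we determine the fluctuations in the bulk of the spectrum, with no restriction on $M$ or on the coupling. The solution $\G$ of the Pastur equation at a single real energy, regarded as a matrix, turns out to fix the whole local level statistics. This leads to a necessary and sufficient condition for Wigner--Dyson statistics, which resembles the Lindeberg--Feller condition for a Gaussian limit, and to a description of the other possible limits.

Earlier work falls into three groups. Exact distributions for one doorway state were obtained in Refs.~\cite{KGA,KSA}. Universality of levels and eigenvectors is known for a deterministic matrix plus a random matrix that acts on the whole space~\cite{LSSY,LSY,Ben}; this is the case $M=0$. For random band matrices, Ref.~\cite{BYY} deduces GOE statistics from equidistribution of eigenvectors by eliminating all but one block, and Ref.~\cite{BH} gives a general route to universality through loop equations. Finally, blocks of the Green's function at a real energy are expected to follow a matrix Cauchy law, equivalent to the Poisson kernel of scattering theory~\cite{MPS}. That law is exact for the Lorentzian ensemble~\cite{Bro}. It was established for unitary invariant ensembles in Ref.~\cite{FKN} and, in the scalar case, under very general assumptions in Ref.~\cite{AW}. Cauchy laws also enter the recent analysis of critical band matrices~\cite{GR}.

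In the present problem the randomness may act on an arbitrarily small fraction of Hilbert space, and the limit need not be of Wigner--Dyson type. To our knowledge the criterion, the classification of limits, and the implication from level statistics to eigenvector statistics are new. Three ideas are borrowed. We spread a symmetry transformation over many scales, as in the Mermin--Wagner argument~\cite{MW}. We recover a spectrum from random finite compressions, as in the theory of infinite invariant matrices~\cite{OV,BO}. We prove the local law by the method of characteristics~\cite{SW}.

Section~\ref{prob} defines the model and states the results. Two examples in Section~\ref{ex} serve as orientation. Section~\ref{green} proves the Cauchy law for the Green's function, on which everything else rests. The limiting spectra are found in Section~\ref{lim}. Section~\ref{wd} proves the criterion and its consequences for eigenvectors. We conclude in Section~\ref{concl}. The local law is proved in the Appendix.

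\section{Formulation of the Problem}\label{prob}

\subsection{Hamiltonian and Pastur Equation}

Hilbert space is $\mathbb R^M\oplus\mathbb R^N$, and $Q$ projects onto the second summand. The Hamiltonian is
\be\label{H}
H=\begin{pmatrix}H_0&V^T\\ V&H_1+W\end{pmatrix},\qquad
\E\,W_{\mu\nu}W_{\rho\sigma}=\frac1N(\delta_{\mu\rho}\delta_{\nu\sigma}+\delta_{\mu\sigma}\delta_{\nu\rho}).
\ee
Here $W$ is a GOE matrix. The matrices $H_0,H_1,V$ are real and deterministic, with $H_0,H_1$ symmetric. Ref.~\cite{DMW} has $H_1=0$. We write $H_*$ for $H$ with $W=0$. Let $E$ be a real energy that is not an eigenvalue of $H_0$. All of $M,H_0,H_1,V,E$ may depend on $N$ in any way, and limits refer to $N\to\infty$.

We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, $s_1\ge s_2\ge\dots$ for singular values, $\tr=N^{-1}\Tr$, and $\Rightarrow$ for convergence in law. A bar denotes entrywise conjugation. Put
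\[
A=H_1-E-V(H_0-E)^{-1}V^T,\qquad J=\big(-V(H_0-E)^{-1},\ 1_N\big).
\]
Up to an overall sign convention, the generalized Pastur equation of Ref.~\cite{DMW} reads
\be\label{pastur}
m=\tr F,\qquad F=(A-m)^{-1},\qquad \G=(H_*-E-mQ)^{-1}.
\ee
By Schwarz's lemma it has at most one solution with $\im m>0$. Block inversion gives
\be\label{schur}
\begin{aligned}
(H-E)^{-1}&=(H_0-E)^{-1}\oplus0+J^T(A+W)^{-1}J,\\
\G&=(H_0-E)^{-1}\oplus0+J^TFJ .
\end{aligned}
\ee
The following \emph{bulk condition} is assumed throughout. For a fixed $\epsilon\in(0,1)$ and all large $N$, Eq.~(\ref{pastur}) has a solution with $b=\im m>0$, and
\be\label{bulk}
Nb^2\alpha\ge N^\epsilon,\qquad\text{where }\ \alpha=|1-\tr F^2| .
\ee
Since $\im F=bF\bar F$, we have $\tr F\bar F=1$. Hence $b\le1$ and $2\ge\alpha\ge2\tr(\im F)^2\ge2b^2$. In particular $b\ge N^{-1/4+\epsilon}$ suffices for (\ref{bulk}). For the GOE alone, (\ref{bulk}) says that at least of order $N^\epsilon$ levels separate $E$ from the ends of the semicircle.

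\subsection{Results}

We label the eigenvalues of $H$ so that $\dots\le E_{-1}<E<E_1\le\dots$, with real normalized eigenvectors $\psi_j$. For a deterministic scale $d=d_N>0$, the \emph{local process} is the point process $x_j=(E_j-E)/d$. Point processes carry the vague topology. The bulk limit of the GOE at unit density is denoted by $\Sine$.

\begin{theorem}\label{crit}
Under the bulk condition, the local process converges to $\Sine$ for some choice of $d$ if and only if
\be\label{lind}
\|\G\|\,/\,\Tr\im\G\to0 .
\ee
In that case $d\,\Tr\im\G\to\pi$, and the following statements hold.

(a) For deterministic real symmetric $O$ with $\|O\|\le1$ and fixed $i,j$,
\[
\psi_i^TO\psi_j-\delta_{ij}\frac{\Tr(O\im\G)}{\Tr\im\G}\to0\quad\text{in probability.}
\]

(b) Let $\phi\ne0$ be a deterministic real vector with $d\|\G\phi\|^2=O(\phi^T\im\G\,\phi)$. Then any fixed finite set of the variables
\[
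(\phi^T\psi_j)^2\ \frac{\Tr\im\G}{\phi^T\im\G\,\phi}
\]
converges, jointly with the local process, to independent $\chi^2_1$ variables that are independent of the levels.
\end{theorem}

The hypothesis on $\phi$ in (b) is what we mean by the absence of an interference zero. Some such hypothesis is needed: if $Q\chi=0$ and $\phi=(H_*-E)\chi$, then $\phi^T\psi_j=(E_j-E)\chi^T\psi_j$.

To describe the other limits we need the Cauchy matrix $\C_k=i(1+U)(1-U)^{-1}$, where $U$ belongs to the circular orthogonal ensemble $\mathrm{COE}(k)$. We use these classical facts~\cite{Bro,For}. The matrix $\C_k$ is real symmetric with density proportional to $\det(1+x^2)^{-(k+1)/2}$. Its law is invariant under orthogonal conjugation and under inversion. The upper left $k\times k$ block of $\C_n$ has the law of $\C_k$. The eigenphases of $\mathrm{COE}(n)$ have a bounded joint density, and after multiplication by $n/2\pi$ they converge to $\Sine$. Hence the reciprocals of the eigenvalues of $\pi\C_n/n$ converge to $\Sine$.

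A pair $(c,T)$ is \emph{admissible} if $c\ge0$ and $T=R+iB$, where $R$ and $B$ are real symmetric operators on $\ell^2$, $R$ is compact, and $B\ge0$ has finite trace. For finite matrices $T_N=R_N+iB_N$ of the same kind, we write $T_N\to(c,T)$ if, in suitable real orthonormal bases and after padding with zeros,
\be\label{conv}
\|T_N-T\|\to0,\qquad \Tr B_N\to\pi c+\Tr B .
\ee
For $T_N=d\G$, the number $c$ is the part of the level density that is shared among many modes, each with a negligible share. We call it the \emph{chaotic density}.

\begin{theorem}\label{class}
For each admissible pair there is a point process $\Xi(c,T)$ such that, for any $n\times n$ matrices $R_n+iB_n\to(c,T)$, the reciprocals of the nonzero eigenvalues of
\be\label{model}
R_n+B_n^{1/2}\,\C_n\,B_n^{1/2}
\ee
converge to $\Xi(c,T)$. Under the bulk condition the following statements hold.

(a) If $d\G\to(c,T)$, the local process converges to $\Xi(c,T)$.

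(b) If the local process converges to a locally finite process that almost surely has no point at $0$, then $d\G$ converges to an admissible pair along a subsequence. The limit is therefore some $\Xi(c,T)$. Every admissible pair occurs, already with $H_1=0$.

(c) The law of $\Xi(c,T)$ determines $c$ and $\Tr B$.
\end{theorem}

Both theorems follow from a statement about the Green's function itself.

\begin{theorem}\label{cauchy}
Assume the bulk condition. Fix $k$, let $\Phi=\Phi_N$ be any deterministic real $(M+N)\times k$ matrices, and put $S=\Phi^T\im\G\,\Phi$. Then
\[
\Phi^T\big[(H-E)^{-1}-\re\G\big]\Phi=S^{1/2}X_NS^{1/2},\qquad X_N\Rightarrow\C_k .
\]
\end{theorem}

\section{Two Examples}\label{ex}

In both examples $H_1=0$.

\subsection{One Doorway State}

Let $M=1$ and $H_0=E_0$, let $V^TV$ be bounded, and fix $E\in(-2,2)$ with $E\neq E_0$. The spreading width defined in Ref.~\cite{DMW} is $\Gamma^\downarrow=2V^TV$. Since $A+E$ has rank at most one, Hurwitz's theorem shows that $m$ tends to its semicircle value. Thus (\ref{bulk}) holds. Moreover
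\[
\G_{00}=\Big(E_0-E+\frac{V^TV}{E+m}\Big)^{-1},\quad \|\G\|\asymp1+|\G_{00}|,\quad \Tr\im\G=Nb+\im\G_{00}.
\]
The statistics at $E$ is therefore of Wigner--Dyson type exactly when $N(|E_0-E|+\Gamma^\downarrow)\to\infty$.

\subsection{Regular Chains}

Attach to the $\mu$th chaotic basis state the end of a chain of $\ell_\mu$ regular sites, with all hopping amplitudes equal to one. Let the $\ell_\mu\ge0$ be even and take $E=0$. The inverse of the Hamiltonian of a chain of length $\ell$ has norm at most $(\ell+1)/2$, and it maps $e_1$ to $e_2-e_4+\dots\pm e_\ell$. Hence $A=0$, $m=i$, and
\[
\re\G=H_0^{-1}\oplus0,\qquad\im\G=J^TJ,\qquad JJ^T=\mathrm{diag}(1+\ell_\mu/2).
\]
Condition (\ref{lind}) becomes
\[
\max_\mu\ell_\mu=o\Big(N+\sum_\mu\ell_\mu\Big).
\]
Chains of equal length always satisfy it, even if $M$ is exponentially large in $N$. A single chain of length $\ell\asymp N$ violates it.

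The latter case shows that (\ref{lind}) cannot be replaced by a condition on the resonances, i.e., the eigenvalues of $H_*-mQ$. Apart from $-i$, they are of the form $z=w+1/w$ with $w^{2\ell+3}(w+i)=1+iw$. If $z=O(1/\ell)$, we may take $w=i+O(1/\ell)$. The left side then stays away from zero while the right side tends to zero, which is impossible. So every resonance is a diverging number of level spacings away from $E$, and yet the statistics is not of Wigner--Dyson type.

\section{Distribution of the Green's Function}\label{green}

The law of $\C_k$ is characterized by invariance under an action of the unitary group. We construct vector fields in the variable $W$ that approximately generate this action and nearly preserve the Gaussian measure.

Put $G_z=(A+W-z)^{-1}$. We write $X\lesssim a$ if $\|X\|_{L^r}\le C_ra$ for every finite $r$ and all large $N$. By H\"older's inequality such bounds may be multiplied. The following local law is proved in the Appendix. It is essential that it has no logarithmic factors.

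\begin{lemma}\label{local}
Let $\eta=\im z$, $|z|\le2\eta$ and $K=Nb\eta\in[N^{\epsilon/10},N^{\epsilon/3}]$. Let $v$ be real and deterministic with $v^T\im F\,v=1$. Then, uniformly in $A$, $z$ and $v$,
\[
\tr G_z-m\lesssim(N\eta)^{-1},\qquad v^T(G_z-F)v\lesssim K^{-1/2}.
\]
\end{lemma}

\subsection{A Vector Field with Small Divergence}

Give the real symmetric matrices the inner product $\Tr XY$. Then $W$ has covariance $2/N$ times the identity. For a smooth vector field $\xi(W)$ that is bounded together with its derivatives, set $\delta(\xi)=\frac N2\Tr W\xi-\operatorname{div}\xi$. Gaussian integration by parts gives
\be\label{ibp}
\E\,D_\xi f=\E\,f\delta(\xi),\qquad
\E\,\delta(\xi)^2=\frac N2\,\E\|\xi\|_2^2+\E\Tr(D\xi\circ D\xi).
\ee
The last trace is that of an operator on symmetric matrices. With $v$ as in Lemma~\ref{local}, let $u_z=G_zv$ and
\[
L=\Big\lfloor\frac\epsilon{10}\log_2N\Big\rfloor,\quad
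\eta_j=\frac{2^jN^{\epsilon/5}}{Nb},\quad
\xi_j=\frac{\eta_j^2}2\sum_{z=\pm i\eta_j}u_z\bar u_z^T,\quad
\xi=\frac1L\sum_{j=1}^L\xi_j .
\]
Each $\xi_j$ is real symmetric.

\begin{lemma}\label{div}
$\E\,\delta(\xi)^2=O(1/L)$.
\end{lemma}

\begin{proof}
For $z=\pm i\eta_j$ we have $\|u_z\|^2=|\im v^TG_zv|/\eta_j\lesssim1/\eta_j$. Thus
\[
N\|\xi\|_2^2\lesssim N\eta_L^2\le N^{3\epsilon/5}/(Nb^2)\le2N^{-2\epsilon/5}.
\]
By (\ref{ibp}) it remains to prove
\be\label{decay}
\Tr(D\xi_j\circ D\xi_l)\lesssim2^{-|j-l|/2}.
\ee
Differentiation gives $D\xi_j=-\frac12\eta_j^2\sum_{z=\pm i\eta_j}\mathcal B_z\mathcal A_z$. Here, for a symmetric matrix $\Gamma$ and a vector $x$,
\[
\mathcal A_z\Gamma=\Gamma u_z,\qquad \mathcal B_zx=G_zx\bar u_z^T+\bar u_zx^TG_z .
\]
Take two such points $z,z'$ with $\eta=|z|\le\eta'=|z'|$. Abbreviate $G=G_z$, $G'=G_{z'}$, $u=u_z$, $u'=u_{z'}$, $a=u^T\bar u'$ and $K=Nb\eta$. Then $\mathcal A_z\mathcal B_{z'}=(a+\bar u'u^T)G'$. By cyclicity,
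\be\label{four}
\begin{aligned}
\Tr(\mathcal B_z\mathcal A_z\mathcal B_{z'}\mathcal A_{z'})
&=\Tr\big[(a+\bar u'u^T)G'(\bar a+\bar uu'^T)G\big]\\
&=|a|^2\Tr GG'+a\,u^TG'^2\bar u+\bar a\,u^TG'\bar G'u\\
&\quad+(u^TG'\bar u)(u^TG'\bar u') .
\end{aligned}
\ee
We estimate $\Tr GG'$ and $a=v^TG_zG_{\bar z'}v$ by Lemma~\ref{local} and the resolvent identity. When two arguments coincide we use Cauchy's formula on a circle of radius $\eta/2$ instead. The deterministic terms cancel when the two arguments lie in the same half plane. The result is
\[
\begin{array}{lll}
\Tr GG'\lesssim1/(\eta\eta'),&a\lesssim1/\eta',&z,z'\text{ in the same half plane},\\[2pt]
\Tr GG'\lesssim K/(\eta\eta'),&a\lesssim K^{-1/2}/\eta',&z,z'\text{ in opposite half planes}.
\end{array}
\]
In both cases the first term of (\ref{four}) is $\lesssim\eta^{-1}\eta'^{-3}$. Since $\|G'\|\le1/\eta'$, the next two terms obey the same bound, and the last is $\lesssim\eta^{-3/2}\eta'^{-5/2}$. After multiplication by $\eta^2\eta'^2$, each term is $\lesssim(\eta/\eta')^{1/2}$. This proves (\ref{decay}).
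\end{proof}

\subsection{Proof of Theorem~\ref{cauchy}}

By (\ref{schur}), $S=(J\Phi)^T\im F\,(J\Phi)$. The polar decomposition of $(\im F)^{1/2}J\Phi$ yields a real $N\times k$ matrix $\Psi$ with $J\Phi=\Psi S^{1/2}$ and $\Psi^T\im F\,\Psi=1_k$. Put
\[
X(z)=\Psi^T(G_z-\re F)\Psi .
\]
Again by (\ref{schur}), we must show $X(0)\Rightarrow\C_k$. Lemma~\ref{local} and polarization give $\varepsilon_j:=\|X(i\eta_j)-i\|\lesssim N^{-\epsilon/10}$.

Fix a unit vector $e\in\mathbb R^k$, let $\Pi=ee^T$, and build $\xi$ from $v=\Psi e$. For $0<\eta_0<\eta_1/2$ let $X=X(i\eta_0)$ and
\[
U=(X-i)(X+i)^{-1}=1-2i(X+i)^{-1}.
\]
Since $\im X\ge0$, we have $\|(X+i)^{-1}\|\le1$. So $U$ is a bounded smooth function of $W$. The resolvent identity gives
\[
D_{\xi_j}X=-\frac{\eta_j^2}{2(\eta_j^2-\eta_0^2)}\sum_{z=\pm i\eta_j}\big(X-X(z)\big)\,\Pi\,\big(X-X(\bar z)\big).
\]
Using $DU=2i(X+i)^{-1}DX\,(X+i)^{-1}$, we obtain
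\[
D_{\xi_j}U=-\frac{i\eta_j^2}{\eta_j^2-\eta_0^2}\Big[U\Pi+\Pi U+O(\varepsilon_j+\varepsilon_j^2)\Big].
\]
Let $f$ be a polynomial in the entries of $U$ and $\bar U$. Apply the first identity in (\ref{ibp}) to $f(U)$, bound its right side by Lemma~\ref{div}, and let $\eta_0\downarrow0$. For the Cayley transform $U$ of $X(0)$ this gives
\be\label{ward}
\E\,\frac{d}{ds}\Big|_{s=0}f\big(e^{-is\Pi}Ue^{-is\Pi}\big)=O(L^{-1/2}).
\ee
This $U$ lies in the compact set of symmetric unitary matrices. The maps $U\mapsto e^{-is\Pi}Ue^{-is\Pi}$ preserve polynomials, so by (\ref{ward}) every limit point of the law of $U$ is invariant under them. The matrices $iee^T$ generate the Lie algebra of $\mathrm U(k)$. Every limit point is therefore invariant under $U\mapsto gUg^T$ for all $g\in\mathrm U(k)$. This action is transitive, and its only invariant law is $\mathrm{COE}(k)$. Hence $X(0)\Rightarrow\C_k$. \qed

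\section{Limiting Spectra}\label{lim}

\subsection{Sampling with Gaussian Vectors}

Consider random real symmetric matrices $Y_N=R_N+Z_N$ and deterministic parameters $T_N=R_N+iB_N$ with $B_N\ge0$. We say that the sequence is of \emph{Cauchy type} if, for each $k$, the bounded Lipschitz distance between the laws of
\[
\Phi^TZ_N\Phi\quad\text{and}\quad S^{1/2}\C_kS^{1/2},\qquad S=\Phi^TB_N\Phi,
\]
tends to zero uniformly over deterministic $\Phi$ with $k$ columns and $S$ in any fixed bounded set.

Theorem~\ref{cauchy} holds for every sequence $\Phi_N$. Hence $Y_N=d(H-E)^{-1}$ is of Cauchy type with $T_N=d\G$, for every choice of $d$. The matrices (\ref{model}) are of Cauchy type as well. By uniformity we may also take $\Phi$ random and independent of $Z_N$:
\be\label{rand}
\Phi^TB_N\Phi\Rightarrow S\quad\text{implies}\quad\Phi^TZ_N\Phi\Rightarrow S^{1/2}\C_kS^{1/2},
\ee
with $\C_k$ independent of $S$.

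For a real symmetric matrix $Y$, let $\mu(Y)$ consist of its positive eigenvalues $\mu_1\ge\mu_2\ge\dots$ and its negative eigenvalues $\mu_{-1}\le\mu_{-2}\le\dots$, both padded with zeros. We give such ordered null sequences the supremum norm. Taking reciprocals of the nonzero entries is a homeomorphism onto the locally finite configurations without a point at $0$. For $Y_N=d(H-E)^{-1}$ it produces the local process. Weyl's inequality reads $\|\mu(Y)-\mu(Y')\|_\infty\le\|Y-Y'\|$.

Below, $g,g',g_0,g_1,\dots$ are standard Gaussian vectors, independent of each other and of $Z_N$.

\begin{lemma}\label{sample}
Let $Y_N$ be of Cauchy type with $\Tr B_N$ bounded.

(a) If $\Theta_N$ is deterministic and $\|B_N^{1/2}\Theta_N\|_2$ is bounded, then $\|Z_N\Theta_N\|_2$ is tight. In particular $\|Z_N\|_2$ is tight.

(b) Let $D_1,\dots,D_p$ be deterministic with bounded norms. The mean of $n$ copies of
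\[
\prod_{a=1}^pg_a^TZ_ND_ag_{a+1},\qquad g_{p+1}=g_1,
\]
formed with the same $Z_N$ and independent Gaussian vectors, tends to $\Tr(Z_ND_1\cdots Z_ND_p)$ in probability as $n\to\infty$, uniformly in $N$.
\end{lemma}

\begin{proof}
For $\Phi=(g,\Theta_Ng')$ the matrix $\Phi^TB_N\Phi$ is tight. By (\ref{rand}), so is $g^TZ_N\Theta_Ng'$. Given $Z_N$, this variable has second moment $\|Z_N\Theta_N\|_2^2$ and fourth moment at most $9\|Z_N\Theta_N\|_2^4$. The Paley--Zygmund inequality proves (a). Given $Z_N$, the product in (b) has the stated trace as its mean and has variance at most $C\|Z_N\|_2^{2p}$. Now use (a) and Chebyshev's inequality.
\end{proof}

\subsection{Convergence}

The next lemma proves the existence of $\Xi(c,T)$ and Theorem~\ref{class}(a).

\begin{lemma}\label{limit}
If $Y_N$ is of Cauchy type and $T_N\to(c,T)$, then $\mu(Y_N)$ converges in law. The limit depends only on $(c,T)$.
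\end{lemma}

\begin{proof}
Let $R^{(r)}$ be the compression of $R$ to the first $r$ coordinates. The power sums $\Tr(R^{(r)}+Z_N)^p$ are, up to constants, sums of traces as in Lemma~\ref{sample}(b), in which each $D_a$ is a power of $R^{(r)}$. So they are approximated, uniformly in $N$, by fixed polynomials in the entries of $\Phi^TZ_N\Phi$. The columns of $\Phi$ have the form $Dg$, where $D$ is a power of $R^{(r)}$, possibly the identity.

The entries of $\Phi^TB_N\Phi$ are Gaussian quadratic or bilinear forms with matrices $DB_ND'$. By (\ref{conv}), $\|B_N-B\|_2\to0$, so their centered parts converge in $L^2$. Also $\Tr DB_ND'$ tends to $\pi c+\Tr B$ if $D=D'=1$, and to $\Tr DBD'$ otherwise. By (\ref{rand}) the approximants converge jointly in law, to limits that depend only on $(c,T)$. Since the approximation is uniform, the same holds for the power sums.

The ordered sequences in a ball of $\ell^2$ form a compact set in the supremum norm. On it the power sums with $p\ge3$ are continuous and separate points. As $\|R^{(r)}+Z_N\|_2$ is tight, $\mu(R^{(r)}+Z_N)$ converges in law. Its distance from $\mu(Y_N)$ is at most $\|R_N-R^{(r)}\|$, which tends to zero as $N\to\infty$ and then $r\to\infty$.
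\end{proof}

Choosing $R^{(n)}\oplus(i\pi c/n)1_n$ as the parameter in (\ref{model}), we identify the case $B=0$:
\be\label{br}
\Xi(c,R)=\{\Sine\text{ at density }c\}\ \cup\ \{1/\lambda:\ \lambda\ne0\text{ an eigenvalue of }R\}.
\ee

\subsection{Proof of Theorem~\ref{class}(b)}

Let $Y_N=d(H-E)^{-1}$. By assumption $\mu(Y_N)$ is tight, and so is $\|Y_N\|$. For any deterministic unit vectors $\phi$, Theorem~\ref{cauchy} gives
\[
\phi^TY_N\phi=\phi^TR_N\phi+(\phi^TB_N\phi)X_N,\qquad X_N\Rightarrow\C_1 .
\]
Since $\C_1$ has no atoms, $\|R_N\|$ and $\|B_N\|$ are bounded.

If $t_N=\Tr B_N\to\infty$ along a subsequence, then $T_N/t_N\to(1/\pi,0)$. By Lemma~\ref{limit} and (\ref{br}), $\|Y_N\|/t_N$ then has an almost surely positive limit in law, which contradicts tightness. So $\Tr B_N$ is bounded, $s_j(B_N)\le C/j$, and $\|Z_N\|_2$ is tight. In the inequality
\[
s_{2j}(R_N)\le s_j(Y_N)+j^{-1/2}\|Z_N\|_2
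\]
the left side is deterministic. Therefore $\sup_Ns_j(R_N)\to0$ as $j\to\infty$.

Apply the Gram--Schmidt procedure alternately to the eigenvectors of $R_N$ and of $B_N$, each ordered by decreasing modulus of the eigenvalue. In the resulting basis, $T_N$ differs from its upper left $2j\times2j$ block by at most $2s_{j+1}(R_N)+2s_{j+1}(B_N)$ in norm. Hence, along a subsequence, $T_N$ converges in norm to a compact $T$ and $\Tr B_N$ converges. By Fatou's lemma the latter limit is at least $\Tr B$. This gives (\ref{conv}) with $c\ge0$.

It remains to realize a given admissible pair. By approximation and a diagonal argument, it suffices to treat $c>0$ and a finite matrix $T$ with $R$ and $B$ invertible. Then $T^{-1}=\Lambda-i\Gamma$ with $\Lambda$ invertible and $\Gamma>0$. Take
\[
E=0,\quad H_1=0,\quad d=\pi c/N,\quad H_0=d\Lambda,\quad V^TV=d\,\Gamma .
\]
The rank of $A$ is bounded, so $m\to i$ by Hurwitz's theorem, and (\ref{bulk}) holds. The regular block of $d\G$ is $(\Lambda+\Gamma/m)^{-1}\to T$. The other blocks have norm $O(d^{1/2})$, and $d\Tr\im F=dNb\to\pi c$. Thus $d\G\to(c,T)$. \qed

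\section{Wigner--Dyson Statistics}\label{wd}

\subsection{Invariants of the Level Process}

Let $\tau_1,\tau_2,\dots$ be the eigenvalues of $B$. With standard Gaussian vectors $g_j\in\mathbb R^k$, define
\[
S_k=\pi c\,1_k+\sum_j\tau_jg_jg_j^T,\qquad\kappa_k=\E(\det S_k)^{(k+1)/2},\qquad\nu=k(k+1)/2 .
\]

\begin{lemma}\label{inv}
The law of $\Xi(c,T)$ determines $\kappa_k$ for every $k$.
\end{lemma}

\begin{proof}
Put $\Omega_k=S_k^{1/2}\C_kS_k^{1/2}$. We first identify $\kappa_k$ as a tail coefficient of $\Omega_k$. The inversion invariance of $\C_k$ and a linear change of variables give
\[
\PP\big(s_k(\Omega_k)>t\big)=\mathrm{const}\cdot\E\int_{\|x\|<1/t}\frac{(\det S_k)^{(k+1)/2}\,dx}{\det\big(1+(S_k^{1/2}xS_k^{1/2})^2\big)^{(k+1)/2}} .
\]
Singular $S_k$ contribute to neither side. Hence, with $a_k>0$ depending only on $k$,
\be\label{tail}
\lim_{t\to\infty}t^\nu\,\PP\big(s_k(\Omega_k)>t\big)=a_k\kappa_k .
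\ee
The event $s_p(\C_n)\ge t$ requires $p$ eigenphases of size $O(1/t)$, and $\|S_n\|$ has all moments. Therefore we also have
\be\label{rough}
\PP\big(s_p(\Omega_n)\ge t\big)=O(t^{-p}),\qquad p\le n .
\ee

Now suppose that $\Xi(c,T)$ and $\Xi(c',T')$ have the same law. Take sequences $Y_N,Y_N'$ of Cauchy type for the two pairs. Couple them so that $\|\mu(Y_N)-\mu(Y_N')\|_\infty\to0$ in probability. Put
\[
\omega=\mu(Z_N)-\mu(Z'_N),\qquad\Sigma^2=\Big(\sum_j\omega_j\Big)^2+\sum_j\omega_j^2 .
\]
By Weyl's inequality, $\|\omega\|_\infty\le\rho:=\|R\|+\|R'\|+1$ with probability tending to one. For fixed $n$, use one set of independent Gaussian vectors $g_j\in\mathbb R^n$ to form
\[
\mathsf Z_n=\sum_j\mu_j(Z_N)g_jg_j^T,\quad \mathsf Z'_n=\sum_j\mu_j(Z_N')g_jg_j^T,\quad \mathsf D_n=\mathsf Z_n-\mathsf Z_n'=\sum_j\omega_jg_jg_j^T .
\]
The matrix $\mathsf Z_n$ has the law of $\Phi^TZ_N\Phi$ with a standard Gaussian $\Phi$. So (\ref{rand}) gives $\mathsf Z_n\Rightarrow\Omega_n$, and likewise $\mathsf Z_n'\Rightarrow\Omega_n'$. We show that $\mathsf D_k$ is too small to affect (\ref{tail}).

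For each $n$ there is a $\theta>0$ such that, for every fixed sequence $\omega$,
\be\label{anti}
\|\omega\|_\infty\le\theta\Sigma\quad\text{implies}\quad\PP\big(s_n(\mathsf D_n)\ge\theta\Sigma\mid\omega\big)\ge\tfrac12 .
\ee
Otherwise there would be counterexamples with $\theta\to0$. By Lyapunov's central limit theorem, a subsequence of $\mathsf D_n/\Sigma$ would converge to $\beta1_n+\beta'W'$. Here $W'$ is an $n\times n$ GOE matrix with unit off--diagonal variance, and $\beta^2+\beta'^2=1$. This limit is almost surely invertible, a contradiction.

Take $n=2p$. Then $s_n(\mathsf D_n)\le s_p(\mathsf Z_n)+s_p(\mathsf Z_n')$. For $t\ge\rho/\theta$, Eqs.~(\ref{anti}) and (\ref{rough}) yield
\[
\limsup_N\PP(\Sigma>t)\le2\PP\big(s_p(\Omega_n)\ge\theta t/2\big)+2\PP\big(s_p(\Omega_n')\ge\theta t/2\big)=O(t^{-p}).
\]
Since $\Sigma$ does not depend on $n$, this holds for every $p$. Moreover $\E(\|\mathsf D_k\|^p\mid\omega)\le C_{k,p}\Sigma^p$. It follows that $\limsup_N\PP(\|\mathsf D_k\|>\sqrt t)$ decays faster than every power of $t$. As $|s_k(\mathsf Z_k)-s_k(\mathsf Z_k')|\le\|\mathsf D_k\|$, we get
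\[
\PP\big(s_k(\Omega_k)>t+\sqrt t\big)\le\PP\big(s_k(\Omega_k')\ge t\big)+o(t^{-\nu}).
\]
By (\ref{tail}), $\kappa_k\le\kappa_k'$. Exchanging the two pairs gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{class}(c)]
We have $\kappa_1=\pi c+\Tr B$, so it suffices to show
\be\label{cform}
\pi c=\lim_{k\to\infty}\kappa_k^{1/\nu}.
\ee
For any $a>\pi c$, Hadamard's inequality gives
\[
(\pi c)^k\le\det S_k\le a^k\prod_j\big(1+\tau_j\|g_j\|^2/a\big).
\]
The $L^k$ norm of $\|g_j\|^2$ is at most $3k$. By independence and Minkowski's inequality,
\[
\pi c\le\kappa_k^{1/\nu}\le a\exp\Big(\frac1k\sum_j\log(1+3k\tau_j/a)\Big).
\]
Since $\sum_j\tau_j<\infty$, the exponent tends to zero by dominated convergence. This proves (\ref{cform}).
\end{proof}

In particular, $\Xi(c,T)$ is a superposition of the form (\ref{br}) only if $B=0$.

\subsection{The Criterion}

If (\ref{lind}) holds, take $d=\pi/\Tr\im\G$. Then $d\G\to(1,0)$. The local process converges to $\Sine$ by Theorem~\ref{class}(a) and (\ref{br}).

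Conversely, suppose that it converges to $\Sine$ for some $d$. By Theorem~\ref{class}(b), every subsequence has a further subsequence along which $d\G\to(c,T)$, and $\Xi(c,T)$ has the law of $\Xi(1,0)$. Theorem~\ref{class}(c) forces $c=1$ and $B=0$. By (\ref{br}), a nonzero eigenvalue of $R$ would produce a level at a fixed position, which $\Sine$ does not have. So $T=0$. Thus $d\|\G\|\to0$ and $d\Tr\im\G\to\pi$ along the whole sequence. This proves the equivalence in Theorem~\ref{crit}.

\subsection{Eigenvectors}

We prove parts (a) and (b) of Theorem~\ref{crit}. We may take $\Tr B_N=\pi$, and we know that $\|T_N\|\to0$. We omit the index $N$ on $Y$ and $Z$. Let $\chi_j$ be the eigenvector of $Z$ with eigenvalue $\mu_j(Z)$. Since $\|Y-Z\|\to0$ and $\Sine$ is simple, $\|\psi_j-\chi_j\|\to0$ in probability for a suitable choice of signs.

\emph{Overlaps with $\chi_j$.} Let $\phi$ be any deterministic vector with $\phi^TB_N\phi=\pi$. By Lemma~\ref{sample}(a), $\|Z\phi\|$ is tight. For $p\ge2$ the product
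\[
(\phi^TZg_1)(g_1^TZg_2)\cdots(g_{p-1}^TZ\phi)
\]
has, given $Z$, mean $\phi^TZ^p\phi$ and variance at most $C\|Z\phi\|^4\|Z\|_2^{2p-4}$. Thus $\phi^TZ^p\phi$ and $\Tr Z^p$ are approximated, uniformly in $N$, by fixed polynomials in $\Phi^TZ\Phi$ with $\Phi=(\phi,g_1,\dots,g_n)$. Because $\|B_N\|\to0$, we have $\Phi^TB_N\Phi\to\pi1_{n+1}$ in probability.

All of this remains true when $\phi$ is replaced by a Gaussian vector $g_0$. By (\ref{rand}), the families $(\Tr Z^p,\phi^TZ^p\phi)_{p\ge2}$ and $(\Tr Z^p,g_0^TZ^pg_0)_{p\ge2}$ have the same limit in law. The first family determines $\mu(Z)$ and the measure
\[
\sum_j\mu_j(Z)^2(\phi^T\chi_j)^2\,\delta_{\mu_j(Z)},
\]
whose mass and support are tight. In the limit the $\mu_j$ are distinct, nonzero and isolated. Hence the $(\phi^T\chi_j)^2$ have the same joint limit with $\mu(Z)$ as the $(g_0^T\chi_j)^2$. The latter are independent $\chi_1^2$ variables, independent of $Z$.

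\emph{Part (b).} Normalize $\phi$ as above. The hypothesis implies that $\|R_N\phi\|$ is bounded. With $\mu_j=\mu_j(Y)$,
\[
\mu_j\,\phi^T\psi_j=(Z\phi)^T\psi_j+(R_N\phi)^T\psi_j .
\]
The first term differs from $\mu_j(Z)\phi^T\chi_j$ by at most $\|Z\phi\|\,\|\psi_j-\chi_j\|$, which tends to zero in probability. For the second term put $\varrho=\|R_N\|+1/N$, and let $\Theta$ have the columns $(2\varrho)^{-p}R_N^{p+1}\phi$, $p\ge0$. Then
\[
\|B_N^{1/2}\Theta\|_2\le2\|B_N\|^{1/2}\|R_N\phi\|\to0 .
\]
Lemma~\ref{sample}(a), applied to a multiple of $\Theta$, shows that $\|Z\Theta\|_2\to0$ in probability. With probability tending to one, $|\mu_j|\ge4\varrho$. Expanding $\psi_j=(\mu_j-R_N)^{-1}Z\psi_j$ in powers of $R_N$ then gives
\[
|(R_N\phi)^T\psi_j|\le2\|Z\Theta\|_2/|\mu_j| .
\]
So $\phi^T\psi_j-\phi^T\chi_j\to0$ in probability, which proves (b).

\emph{Part (a).} Adding $2$ to $O$, we may assume $1\le O\le3$. Along a subsequence, $\Tr(OB_N)/\pi$ tends to some $\sigma$. For $\phi=O^{1/2}g$ we have $\phi^TB_N\phi\to\pi\sigma$ in probability. Conditioning on $g$ and using the result on the overlaps, we find that the $(\phi^T\chi_j)^2/\sigma$ converge to independent $\chi^2_1$ variables.

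Given $Z$, on the other hand, the $\phi^T\chi_j$ are Gaussian with bounded covariance $O_{ij}=\chi_i^TO\chi_j$. So their moments converge as well. The second and fourth moments give
\[
\E\,O_{jj}\to\sigma,\qquad\E\,O_{jj}^2\to\sigma^2,\qquad\E\,(O_{ii}O_{jj}+2O_{ij}^2)\to\sigma^2\quad(i\ne j).
\]
Hence $O_{ij}\to\sigma\delta_{ij}$ in $L^2$. Replacing $\chi_j$ by $\psi_j$ proves (a). \qed

\section{Summary and Conclusions}\label{concl}

The generalized Pastur equation was introduced to compute averages. Under the bulk condition, its solution also governs the fluctuations on the scale of single levels, whatever the regular system may be. Wigner--Dyson statistics holds exactly when $\|\G\|$ is negligible compared with $\Tr\im\G$. The number of regular states does not enter this criterion, and broad resonances alone do not guarantee it.

Because the criterion is necessary, it links two properties that are usually tested separately. Within the model, regular states cannot preserve the Wigner--Dyson law while destroying the equidistribution of the nearby eigenvectors, or their Porter--Thomas law away from interference zeros. When the criterion fails, any limit without a level pinned at $E$ is one of the processes $\Xi(c,T)$. The chaotic density, which is the parameter of the Berry--Robnik superposition in the decoupled case, remains an invariant of the level statistics in the presence of coupling.

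We have not treated spectral edges, cusps, or non--Gaussian chaotic blocks. We also leave open how much of $T$, beyond the numbers $\kappa_k$, can be recovered from the levels.

\section*{Appendix}

We prove Lemma~\ref{local}. Put $w=\alpha/(N\eta)=\alpha b/K$ and $\gamma=\epsilon/100$. Since $Nb^2\alpha\ge K^3$, we have
\be\label{scales}
1/N\le\eta\le b\alpha K^{-2}=w/K,\qquad 1/(Nb)\le wK^{-2}.
\ee
Let $W_t$ be a symmetric matrix Brownian motion with $W_0=0$ and $W_1=W$. For $0\le t\le1$ define
\[
G=G(t)=\big(A+W_t-z-(1-t)m\big)^{-1},\qquad\eta_t=\eta+(1-t)b .
\]
Thus $G(1)=G_z$ and $\|G\|\le1/\eta_t$. We follow the three quantities
\[
\Delta=\tr G-m,\qquad q=\tr G^2-\frac{\tr F^2}{h_t},\qquad x=v^T(G-F)v,
\]
where $h_t=1-t\tr F^2$. Because $\re(1-\tr F^2)\ge0$ and $\alpha\le2$, we have $|h_t|\asymp1-t+\alpha$. Also $|h_1|=\alpha$. The function $y_t=(1-t+\alpha)/\eta_t$ increases with $t$, since $\eta\le b\alpha$.

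It\^o's formula gives $dG=-G\,dW\,G+(\Delta G^2+N^{-1}G^3)\,dt$. This equation and its derivative in $z$ yield
\begin{align}
d(h\Delta)&=h\big(q\Delta+N^{-1}\tr G^3\big)dt-h\tr(G^2dW),\label{s1}\\
d(h^2q)&=h^2\big(q^2+2\Delta\tr G^3+3N^{-1}\tr G^4\big)dt-2h^2\tr(G^3dW),\label{s2}\\
dx&=v^T\big(\Delta G^2+N^{-1}G^3\big)v\,dt-v^TG\,dW\,Gv.\label{s3}
\end{align}
Initially $G(0)=F(1-zF)^{-1}$, with $\|F\|\le1/b$, $\tr F\bar F=1$ and $\|Fv\|^2=1/b$. Using $y_0\ge1/(2b)$, we find
\[
|\Delta(0)|\le C\eta\le w,\qquad|q(0)|\le C\eta/b\le wy_0,\qquad|x(0)|\le C\eta/b\le CK^{-2}.
\]
From $(1-t)b\le\eta_t$ and (\ref{scales}) we obtain $\int_0^1b\,dt/\eta_t\le C\log N$ and
\be\label{ints}
\begin{aligned}
\int_0^1\frac{b|h_t|}{N\eta_t^2}\,dt&\le Cw+\frac{C\log N}{Nb}\le Cw,\\
\int_0^1\frac{b|h_t|^2}{N^2\eta_t^3}\,dt&\le Cw^2+\frac{C\log N}{(Nb)^2}\le Cw^2 .
\end{aligned}
\ee

Let $t_*$ be the first time at which one of the inequalities
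\[
|h\Delta|<N^\gamma w,\qquad|h^2q|<N^{2\gamma}wy_t,\qquad|x|<1
\]
fails, with $t_*=1$ if there is no such time. For $t\le t_*$ we have $|\Delta|\le CN^\gamma b/K\le b$. The identity $G\bar G=\im G/\eta_t$ then gives
\[
\tr|G|^j\le2b\,\eta_t^{1-j}\quad(j\ge2),\qquad\|Gv\|^2\le2/\eta_t .
\]
Furthermore $|q|\le CN^{2\gamma}b/(K\eta_t)$. Since $K\ge N^{10\gamma}$, this implies $\int_0^{t_*}|q|\,dt\le N^{-2\gamma}$.

In (\ref{s1}), the first drift term integrates to at most $w$. By (\ref{ints}), the second integrates to at most $Cw$, and the martingale has quadratic variation $2N^{-2}\int|h|^2\tr|G|^4dt\le Cw^2$. The Burkholder--Davis--Gundy inequality gives
\be\label{b1}
\sup_{t\le t_*}|h\Delta|\lesssim w .
\ee

In (\ref{s2}) we use the monotonicity of $y$. Up to time $t$, the three drift terms integrate to at most $wy_t$, $CN^\gamma wy_t\log N$ and $Cwy_t$, respectively. Write the martingale as $\int_0^ty_s\,d\mathcal N_s$. By (\ref{ints}), $\mathcal N$ has quadratic variation at most $Cw^2$. Integration by parts bounds the martingale by $2y_t\sup_{s\le t}|\mathcal N_s|$. Therefore
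\be\label{b2}
\sup_{t\le t_*}|h^2q|/y_t\lesssim N^\gamma w\log N .
\ee

In (\ref{s3}), the drift is at most $CN^\gamma b/(K\eta_t)$ and integrates to less than $K^{-1/2}$. The quadratic variation is at most $\int8\,dt/(N\eta_t^2)\le8/K$. Hence
\be\label{b3}
\sup_{t\le t_*}|x|\lesssim K^{-1/2}.
\ee

Each of (\ref{b1})--(\ref{b3}) improves the corresponding stopping threshold by a power of $N$. By Markov's inequality, $\PP(t_*<1)$ decays faster than every power of $N$. On the event $t_*=1$, Eqs.~(\ref{b1}) and (\ref{b3}) are the claimed bounds. The complementary event is negligible, because each moment of $\Delta(1)$ and $x(1)$ is bounded by a power of $N$. Indeed $|\Delta(1)|\le N+1$. With $\widetilde W=W+m-z$, we also have
\[
G_z-F=-F\widetilde WF+F\widetilde WG_z\widetilde WF,
\]
where $\|G_z\|\le N$ and $\|Fv\|^2=1/b\le N$. This completes the proof. \qed

\end{document}
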